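# Inclusions in Banach spaces: Hoelder stability, Armijo rules and uniform smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kummer characterized the Aubin property of a closed multifunction, with any Hoelder exponent, by descent steps that keep the parameter on a segment towards the target. We remove the segment and require instead that the residual decreases by a factor $1-c\tau^r$, where $\tau$ is the relative length of the step and $r>1$. For an infinite-dimensional Banach space of parameters, this rule characterizes the Aubin property under every equivalent norm if and only if the space has an equivalent norm with modulus of smoothness of power type $r$. Thus some $r>1$ works for all equivalent norms exactly in superreflexive spaces. In infinite-dimensional $L^s$, $1<s<\infty$, the exact range is $r\le\min\{s,2\}$. For calmness, no $r>1$ works in any infinite-dimensional space.

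**Key words.** Generalized equations, Aubin property, Hoelder stability, sufficient decrease, uniform smoothness, superreflexivity.

**Mathematics Subject Classification.** 49J53, 49K40, 46B03, 46B20.

## 1 Introduction

We consider the solution sets $S(p)=\{x\in X\mid p\in F(x)\}$ of an inclusion, under the standing assumptions

$$\begin{gathered}X\text{ is a complete metric space, }P\text{ is a real Banach space,}\\ S:P\rightrightarrows X\text{ has closed graph},\quad(\bar p,\bar x)\in\operatorname{gph}S,\quad q>0.\end{gathered}\tag{1.1}$$

Kummer [13, Lemma 2.4, Prop. 3.3] proved that $S$ has the Aubin property with exponent $q$ exactly when the following holds for some $\lambda>0$. For all $(p,x)\in\operatorname{gph}S$ near $(\bar p,\bar x)$ and all targets $\pi\ne p$ near $\bar p$, there is $(p',x')\in\operatorname{gph}S$ with

$$\|p'-\pi\|^q+\lambda d(x',x)<\|p-\pi\|^q\quad\text{and}\quad p'\in\operatorname{conv}\{p,\pi\}.\tag{1.2}$$

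The second requirement forces each step to follow a homotopy exactly. It can be omitted if $\dim P<\infty$ [13, Remark 3.10]. For other spaces, that paper only points to a connection with the drop property.

We ask how much decrease is needed to make up for the segment. A natural scale is given by Armijo-type rules,

$$\|p'-\pi\|^q+\lambda d(x',x)<(1-c\tau^r)\,\|p-\pi\|^q,\qquad\tau=\frac{\|p'-p\|}{\|p-\pi\|}.\tag{1.3}$$

Steps (1.2) satisfy such a rule with $r=1$. Quadratic decrease terms are familiar from derivative-free line searches for equations [14]. For $r>1$, rule (1.3) accepts steps whose gain is negligible compared with their length. A sequence of such steps may have infinite length in $P$ and no accumulation point.

Theorem 2.2 determines the orders $r>1$ for which (1.3) still characterizes stability, whichever equivalent norm measures the residual. In infinite dimension, they are exactly the power types of smoothness that $P$ admits under renorming.

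The primal criteria known to us for general closed multifunctions are of first order in the displacement of $p$, or avoid this displacement altogether. They use a product metric on the graph, or the function $\operatorname{dist}(\pi,F(\cdot))$ under a semicontinuity hypothesis, or its l.s.c. envelope. We refer to [6, 8] and, for Hoelder and more general estimates, to [10, 12, 17]. Ekeland's principle does not cover $r>1$, since Caristi's theorem fails for such powers of the metric [9].

Our sufficiency proof rests on the smooth variational principle of Borwein and Preiss [4]. The main work is the converse. It is known that Hoelder smooth bump functions give rise to smooth norms [7, Ch. V], but validity of (1.3) provides no such function. We construct a norm and a closed set from Pisier's martingale description of smoothness [18]. The closest earlier example is Konjagin's closed set to which no point of a certain open set has a nearest point [11, 2]. We need descent towards every target, by arbitrarily short steps, at a prescribed rate.

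Sect. 2 contains the definitions and the basic statement. Sufficiency is proved in Sect. 3 and necessity in Sect. 4. Sect. 5 treats particular spaces and calmness.

**Notations.** $B(x,\varepsilon)$ is a closed ball and $t_+=\max\{t,0\}$. The norm used in (1.3) is always written $\|\cdot\|$, while $|\cdot|$ denotes a second norm. Dual norms carry the same symbols.

## 2 Steps of order $r$ and the basic statement

### 2.1 Stability properties

**Definition 1** ([13]). $S$ has the *Aubin property* $[q]$ at $(\bar p,\bar x)$ with *rank* $L>0$ if, for some $\delta>0$,

$$p,\pi\in B(\bar p,\delta),\ x\in S(p)\cap B(\bar x,\delta)\ \Rightarrow\ S(\pi)\cap B(x,L\|p-\pi\|^q)\ne\emptyset .$$

It is *calm* $[q]$ if this holds for the single target $\pi=\bar p$. ◇

**Definition 2.** A point $(p',x')\in\operatorname{gph}S$ satisfying (1.3) is a *step of order $r$* from $(p,x)$ towards $\pi$. Condition $(A_r)$ holds at $(\bar p,\bar x)$ if there are $\lambda,c,\delta>0$ for which such a step exists whenever

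$$(p,x)\in\operatorname{gph}S\cap[B(\bar p,\delta)\times B(\bar x,\delta)],\qquad\pi\in B(\bar p,\delta)\setminus\{p\}.\quad\diamond$$

We shall repeatedly use

$$(1-t)^\alpha\le1-\min\{1,\alpha\}\,t\qquad(0\le t\le1,\ \alpha>0).\tag{2.1}$$

For instance, (2.1) shows that a step (1.2) has order 1 with the constants $\lambda/2$ and $c=\frac12\min\{1,q\}$. Since (1.3) forces $\tau<2$, condition $(A_r)$ becomes weaker as $r$ grows.

**Remark 2.1.** The Aubin property $[q]$ with rank $L$ implies $(A_r)$ for every $r$ and every $\lambda<1/L$. Take $0<c<1-\lambda L$, $p'=\pi$, and $x'$ from Definition 1. ◇

### 2.2 Some known results

A norm $|\cdot|$ is *$r$-smooth*, $r>1$, if

$$|u+h|+|u-h|\le2+\text{const}\cdot|h|^r\qquad(|u|=1,\ h\in P).$$

Then $P$ is reflexive, and $r\le2$ unless $\dim P\le1$. By Lindenstrauss' duality formula, the dual of a norm whose modulus of convexity has power type $r/(r-1)$ is $r$-smooth; see [16, II, Sect. 1.e]. An $r$-smooth norm with $r\le2$ satisfies, for some $C$,

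$$|v+h|^r+|v-h|^r\le2|v|^r+C|h|^r\qquad(v,h\in P).\tag{2.2}$$

This is evident for $|h|\ge|v|/2$. Otherwise normalize $|v|=1$ and expand $t^r$ at $t=1$.

We use the Borwein–Preiss principle in the form of Li and Shi [15], see also [5, Thm. 2.5.2].

**(BP)** Let $G$ be a complete metric space and $J:G\to[0,\infty)$ be l.s.c. Let $\rho:G\times G\to[0,\infty)$ be continuous and zero on the diagonal, and suppose that $\rho(w_k,w_k')\to0$ implies $d(w_k,w_k')\to0$. Given $w_0\in G$ and $\beta_i>0$ $(i\ge0)$, there are $w,w_1,w_2,\ldots\in G$ such that $w$ minimizes $J+\sum_{i\ge0}\beta_i\rho(\cdot,w_i)$ on $G$, with minimal value at most $J(w_0)$.

### 2.3 The basic statement

The Aubin property is unchanged by passing to an equivalent norm, whereas (1.3) refers to the shape of the balls.

**Theorem 2.2.** *Let $P$ be an infinite-dimensional Banach space, $r>1$ and $q>0$. The following are equivalent.*

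*(i) $P$ has an equivalent $r$-smooth norm.*

*(ii) For every equivalent norm on $P$ and all $X,S,(\bar p,\bar x)$ as in (1.1), condition $(A_r)$ is equivalent to the Aubin property $[q]$.*

*If (i) holds and $q=1$, the infimum of the ranks of $S$ equals the infimum of $1/\lambda$ over all constants admissible in $(A_r)$. If (i) fails, the norms violating (ii) are dense among the equivalent norms.* ◇

The theorem follows from Remark 2.1 and Theorems 3.2 and 4.1 below.

## 3 Sufficiency of smoothness

In this section $\|\cdot\|$ is arbitrary, and $|\cdot|\le\|\cdot\|$ is an equivalent $r$-smooth norm, $1<r\le2$.

We do not iterate the steps (1.3). We use them, with an auxiliary target, to show that a step with geometric decrease exists.

**Lemma 3.1.** *Let $(A_r)$ hold with $\lambda,c,\delta$, and let $0<\sigma<\frac12$. There is $\mu>0$, equal to $\lambda(1-2\sigma)/(1+\sigma)$ if $q=1$, with the following property. If $(p_1,x_1)\in\operatorname{gph}S$, $z\in P$ and $R=\|p_1-z\|$ satisfy*

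$$\|z-\bar p\|+3R\le\delta,\qquad d(x_1,\bar x)+R^q/\mu\le\delta,\tag{3.1}$$

*then some $(p,x)\in\operatorname{gph}S$ fulfills $\|p-z\|\le\sigma R$ and $\mu\,d(x,x_1)\le R^q$.* ◇

*Proof.* We may assume $R>0$.

*Constants.* Put $e(v)=\inf_y\{\|y\|+n|v-y|^r\}$, where $n$ is so large that $\|y\|-n|y|^r\le\sigma^2$ for all $y$. Then $e\ge0$ is convex and, using (2.2),

$$\|v\|-\sigma^2\le e(v)\le\|v\|,\qquad e(v+h)+e(v-h)-2e(v)\le nC\|h\|^r.$$

Choose $\beta\in(0,\sigma]$ with $(1+2\beta^{1/r})^r\le1+\sigma^2$. Put $C_1=(n+\beta)C$ and $a=(1-2\sigma)\min\{1,1/q\}$. Fix $\kappa\in(0,1]$ and $\mu$ such that

$$C_1\kappa^{r}\le a\kappa c,\qquad(1+\sigma)\mu\kappa^q=a\kappa\lambda.\tag{3.2}$$

*A minimizer.* Apply (BP) on $\operatorname{gph}S$ with $w_0=(p_1,x_1)$, $\sum\beta_i=\beta$ and

$$J(p,x)=e\Big(\frac{p-z}R\Big)+\frac{\mu\,d(x,x_1)}{R^q},\qquad\rho\big((p,x),(p',x')\big)=\frac{|p-p'|^r}{R^r}+\frac{\mu\,d(x,x')}{R^q}.$$

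Write $w=(p,x)$ and $w_i=(\tilde p_i,\tilde x_i)$, and set

$$\psi=\sum_i\beta_iR^{-r}|\cdot-\tilde p_i|^r,\qquad t=\|p-z\|/R.$$

Since $J(w_0)\le1$, we have $\mu d(x,x_1)\le R^q$, $\psi(p)\le1$ and $t\le2$. It remains to exclude $t>\sigma$, which we now assume.

By Minkowski's inequality, $\psi$ is bounded on bounded sets and $\psi(z)^{1/r}\le\psi(p)^{1/r}+2\beta^{1/r}$. Hence $\psi(z)\le\psi(p)+\sigma^2$. Let $f$ be a subgradient at $p$ of the continuous convex function $\varphi=e((\cdot-z)/R)+\psi$. Then $f(p-z)\ge\varphi(p)-\varphi(z)\ge t-2\sigma^2$, so

$$R\|f\|\ge1-2\sigma.\tag{3.3}$$

The bounds on second differences, together with $\varphi(p-h)\ge\varphi(p)-f(h)$, give

$$\varphi(p+h)\le\varphi(p)+f(h)+C_1R^{-r}\|h\|^r.$$

Minimality of $(p,x)$ therefore yields, for all $(p',x')\in\operatorname{gph}S$,

$$0\le f(p'-p)+C_1R^{-r}\|p'-p\|^r+(1+\sigma)\mu R^{-q}d(x',x).\tag{3.4}$$

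*The auxiliary target.* By reflexivity there is $u$ with $\|u\|=1$ and $f(u)=\|f\|$. Put $s=\kappa R$ and $\pi=p-su$. By (3.1), condition $(A_r)$ provides a step $(p',x')$ from $(p,x)$ towards $\pi$. Let

$$D=c\tau^r+\lambda s^{-q}d(x',x).$$

Then (1.3) and (2.1) give $\|p'-\pi\|<s(1-\min\{1,1/q\}D)$. With (3.3),

$$f(p'-p)=f(p'-\pi)-s\|f\|\le\|f\|\,(\|p'-\pi\|-s)<-a\kappa D.$$

The last two terms in (3.4) add up to $C_1\kappa^r\tau^r+(1+\sigma)\mu\kappa^qs^{-q}d(x',x)$, which is at most $a\kappa D$ by (3.2). This contradicts (3.4). □

**Theorem 3.2.** *Suppose (1.1), and let $P$ have an equivalent $r$-smooth norm, $1<r\le2$. Then $(A_r)$ implies the Aubin property $[q]$. If $q=1$, every $L>1/\lambda$ is a rank.* ◇

*Proof.* We iterate as in procedure S2 of [13]. Take $\sigma,\mu$ from Lemma 3.1 and put $L=[\mu(1-\sigma^q)]^{-1}$, so that $1/\mu+L\sigma^q=L$. For $(p_1,x_1)\in\operatorname{gph}S$ near $(\bar p,\bar x)$ and $z$ near $\bar p$, the inequalities

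$$\|z-\bar p\|+3\|p_k-z\|\le\delta,\qquad d(x_k,\bar x)+L\|p_k-z\|^q\le\delta$$

hold for $k=1$. Whenever they hold for $k$, Lemma 3.1 gives $(p_{k+1},x_{k+1})$, and they hold for $k+1$.

Thus $p_k\to z$ and $\sum d(x_{k+1},x_k)\le L\|p_1-z\|^q$. The limit of $x_k$ belongs to $S(z)\cap B(x_1,L\|p_1-z\|^q)$. For $q=1$ we have $L\to1/\lambda$ as $\sigma\downarrow0$. □

## 4 Necessity of smoothness

Now $|\cdot|$ is any given equivalent norm, and $\|\cdot\|$ will be constructed.

**Theorem 4.1.** *Let $r>1$ and $0<\varepsilon\le1$. Let $(P,|\cdot|)$ be an infinite-dimensional Banach space without an equivalent $r$-smooth norm. Then there are a norm with $\|\cdot\|\le|\cdot|\le(1+\varepsilon)\|\cdot\|$ and a closed set $A$, $\emptyset\ne A\ne P$, such that*

$$\limsup_{p'\to p,\ p'\in A\setminus\{p\}}\frac{\|p-\pi\|-\|p'-\pi\|}{\|p'-p\|^r}=\infty\qquad\text{for all }p\in A,\ \pi\in P\setminus\{p\}.\tag{4.1}$$

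*The mapping $S$ with $\operatorname{gph}S=A\times X$ satisfies $(A_r)$ for all $q,\lambda,c,\delta>0$. It has no Aubin property $[q]$ at $(\bar p,\bar x)$ if $\bar p$ is a boundary point of $A$.* ◇

The assertions on $S$ follow from (4.1) and (2.1) with $x'=x$, and from the fact that $S$ has empty values arbitrarily near $\bar p$.

Suppose first that $P$ is not reflexive. By James' theorem some $\ell\in P^*$ does not attain its norm. Take $\|\cdot\|=|\cdot|$ and $A=\ker\ell$. No point outside $A$ has a nearest point in $A$. So for $p\in A$ and $\pi\neq p$, some $y\in A$ is closer to $\pi$ than $p$ is. By convexity, the points $p'=p+t(y-p)$, $t\downarrow0$, give (4.1).

For the rest of this section, $P$ is reflexive and $m=r/(r-1)$.

*Motivation.* We first build finite-dimensional norms for which a small ball cannot contain a piece of a larger one, even up to an error of order $r$. These norms are placed on infinitely many independent blocks of $P$. The function defining $A$ rewards enlarging one block until the next block takes over, so that descent never ends.

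### 4.1 Trees of large variation

A *tree* in a normed space $Z$ is a family $(f_s)$, indexed by the words $s$ in $\{+,-\}$ of length at most some $n$, such that $f_{s\pm}=f_s\pm g_s$ for certain $g_s\in Z$. Put $V_s=0$ for words of length $n$ (the leaves), and otherwise

$$V_s=|g_s|^m+\tfrac12(V_{s+}+V_{s-}).$$

Let $V(Z)$ be the supremum of $V_\emptyset$ over all trees in the unit ball of $Z$. The next lemma is a variant of Pisier's renorming theorem [18] for bounded martingales. We include the proof.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, with $P$ reflexive, $V(Z)=\infty$ for every closed subspace $Z\subset P^*$ of finite codimension.* ◇

*Proof.* Suppose $V(Z)<\infty$. Then $V(\mathbb R)<\infty$, as $Z$ contains a line. Finiteness of $V$ passes to isomorphic spaces and, by projecting trees, to finite direct sums. Hence $V(P^*)<\infty$.

For $|f|<1$, let $\Psi(f)$ be the supremum of $V_\emptyset$ over the trees in the unit ball of $P^*$ with root $f$. This function is even and bounded. Joining two trees, padded by zero differences to equal height, shows

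$$\Psi(f)\ge|g|^m+\tfrac12\big(\Psi(f+g)+\Psi(f-g)\big)\qquad(|f\pm g|<1).$$

Being bounded and midpoint concave, $\Psi$ is concave, and it is Lipschitz on $B(0,\frac34)$. It is maximal at $0$.

So $\Phi=2|\cdot|+\Psi(0)-\Psi\ge2|\cdot|$ is even and convex, with a Lipschitz constant $L\ge2$ on $B(0,\frac34)$. The set $U=\{\Phi\le1\}\subset B(0,\frac12)$ is the unit ball of an equivalent norm on $P^*$.

If $f\pm g\in U$, then $\Phi(f)\le1-|g|^m$, whence $(1+|g|^m/L)f\in U$. So this norm has modulus of convexity of power type $m$. Its dual norm on $P$ is $r$-smooth, a contradiction. □

### 4.2 Finite-dimensional blocks

A tree gives non-smoothness somewhere. We need it at every point of a sphere.

**Lemma 4.3.** *For each $K>0$ there is $M=M(K,r)$ with the following property. Let $(Q,|\cdot|)$ be finite-dimensional and $Q^*=E_1\oplus E_2$, with both projections of norm at most $4$ and $V(E_1),V(E_2)>M$. Then $Q$ has a smooth, strictly convex norm $N$ with $|\cdot|\le N\le7|\cdot|$ such that*

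$$N(u)=1\ \Rightarrow\ \exists h:\quad N(u+h)+N(u-h)-2>K|h|^r.\quad\diamond\tag{4.2}$$

*Proof.* Take $M$ with $\frac19(M/36)^{r-1}>K$. For $j=1,2$, choose a tree in the unit ball of $E_j$ with $V_\emptyset>M$. Passing to a subtree, we may assume $V_s\le V_\emptyset$ for all $s$. Put $a_s=2V_s/V_\emptyset$ and

$$N_j(v)=\max_s\big(|f_s(v)|+a_s|v|\big).$$

This is a norm with $2|\cdot|\le N_j\le3|\cdot|$.

Let $|v|=1$ and choose $v^*\in Q^*$ with $v^*(v)=|v^*|=1$. One component of $v^*$, say that in $E_2$, has norm at least $\frac12$. Then $\operatorname{dist}(v^*,E_1)\ge\frac18$. So $|\alpha|\le8|g+\alpha v^*|$ for $g\in E_1$ and $\alpha\in\mathbb R$, and therefore

$$|g|\le9\,|g+\alpha v^*|.\tag{4.3}$$

Let $s$ be a longest word at which the maximum defining $N_1(v)$ is attained. Since $N_1(v)\ge2$, it is not a leaf. Also $g_s\ne0$, since otherwise $s+$ or $s-$ would be a maximizer too.

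Choose a sign $\zeta$ with $\zeta f_s(v)=|f_s(v)|$. The functionals $\varphi_\pm=\zeta f_{s\pm}+a_{s\pm}v^*$ are minorants of $N_1$. By the recursion for $V_s$ and by (4.3),

$$(\varphi_++\varphi_-)(v)\ge2N_1(v)-4|g_s|^m/M,\qquad|\varphi_+-\varphi_-|\ge\tfrac29|g_s|.$$

Take $h$ of length $36|g_s|^{m-1}/M$ in a direction norming $\varphi_+-\varphi_-$. Then

$$\begin{aligned}N_1(v+h)+N_1(v-h)-2N_1(v)&\ge\varphi_+(v+h)+\varphi_-(v-h)-2N_1(v)\\&\ge4|g_s|^m/M=\tfrac19(M/36)^{r-1}|h|^r>K|h|^r.\end{aligned}$$

By convexity of $N_2$, the second difference of $N_1+N_2$ also exceeds $K|h|^r$.

The sphere $|v|=1$ is compact, so finitely many $h$ serve for all $v$, with a uniform positive margin. The strict inequalities therefore persist for a smooth, strictly convex norm $N$ sufficiently close to $N_1+N_2$, and we may assume $|\cdot|\le N\le7|\cdot|$. Finally, $N(u)=1$ implies $|u|\le1$. Scaling $v=u/|u|$ and its $h$ by $|u|$ gives (4.2). □

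**Lemma 4.4.** *For each $K'>0$ there is $K=K(K',r)$ such that every norm $N$ as in Lemma 4.3 has the following property. If $0<\rho\le1$, $\Lambda\ge2\rho$, $N(y)\le\rho$ and $N(b)\le\Lambda$, then some $h$ satisfies*

$$N(b+h)\le\Lambda,\qquad N(h)\le4\rho,\qquad N(y+h)-N(y)>K'|h|^r.\quad\diamond\tag{4.4}$$

*Proof.* It suffices to treat $\rho=1$, $\Lambda=2$. Indeed, if $h_0$ works for $y/\rho$ and $2b/\Lambda$, then $h=\rho h_0$ works for $y$ and $b$, because $\rho^{1-r}\ge1$ and

$$b+h=(1-2\rho/\Lambda)\,b+\rho\,(2b/\Lambda+h_0).$$

For $\rho=1$, $\Lambda=2$, the bound on $N(h)$ is automatic. Suppose that

$$N(y+h)\le N(y)+K'|h|^r\quad\text{whenever }N(b+h)\le2.\tag{4.5}$$

Insert $h=t(b'-b)$ with $N(b')\le2$ and let $t\downarrow0$. This shows that $y\ne0$ and that $b$ maximizes the derivative $f=DN(y)$ on the ball $\{N\le2\}$. By strict convexity, $b=2u$ with $u=y/N(y)$.

For $N(w)=1$, use (4.5) with $h=2(w-u)$. Since $N(u-y)=1-N(y)$, we obtain

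$$N(2w-u)\le1+2^rK'|w-u|^r.\tag{4.6}$$

For $z\in\ker f$ put $\Delta(z)=N(u+z)-1\in[0,7|z|]$, $\nu=1+\Delta(z)$ and $w=(u+z)/\nu$. Then

$$|w-u|\le8|z|/\nu,\qquad u+2z=\nu(2w-u)+\Delta(z)u.$$

So (4.6) gives $\Delta(2z)\le2\Delta(z)+16^rK'|z|^r$. Apply this to $z/2,z/4,\ldots$ and note that $2^n\Delta(2^{-n}z)\to f(z)=0$. It follows that

$$\Delta(z)\le K_1|z|^r,\qquad K_1=8^rK'/(1-2^{1-r}).$$

Write an arbitrary $h$ as $\alpha u+z$ with $\alpha=f(h)$ and $z\in\ker f$. Then $|\alpha|\le7|h|$ and $|z|\le8|h|$. If $|h|\le\frac1{14}$, then $1\pm\alpha\ge\frac12$ and

$$N(u\pm h)\le1\pm\alpha+2^{r-1}K_1|z|^r.$$

In this case the second difference in (4.2) is at most $16^rK_1|h|^r$. If $|h|>\frac1{14}$, it is at most $14|h|\le14^r|h|^r$. This contradicts (4.2) for $K=\max\{16^rK_1,14^r\}$. □

### 4.3 The norm and the set

*Proof of Theorem 4.1 for reflexive $P$.*

*Blocks.* We use Mazur's construction of basic sequences [16, I, Sect. 1.a]. Given a finite-dimensional $E\subset P^*$ and $\eta>0$, some closed subspace $Z$ of finite codimension satisfies $|f|\le(1+\eta)|f+g|$ for all $f\in E$, $g\in Z$.

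Start with $E_0=\mathbb R\ell$, $|\ell|=1$. By Lemma 4.2, we can successively choose finite-dimensional spaces $E_1,E_2,\ldots\subset P^*$, each spanned by a tree, such that $V(E_n)$ exceeds any prescribed number and

$$\Big|\sum_{n\le n_1}f_n\Big|\le2\,\Big|\sum_{n\le n_2}f_n\Big|\qquad(f_n\in E_n,\ n_1\le n_2).$$

Put $W_0=E_0$ and $W_j=E_{2j-1}\oplus E_{2j}$ for $j\ge1$. On the span of all $E_n$, the projections onto each $E_n$ and each $W_j$ have norm at most 4. Let $Q_j=W_j^*$ and define $T_j:P\to Q_j$ by $(T_jp)(f)=f(p)$. Then $|T_jp|\le|p|$, and two further facts hold.

(a) Every $y\in Q_j$ has a *lift* $v\in P$ with $|v|\le4|y|$, $T_jv=y$ and $T_{j'}v=0$ for all $j'\ne j$. This follows from the Hahn–Banach theorem and reflexivity.

(b) $|T_jp|\to0$ for each $p$. Indeed, unit vectors $f_j\in W_j$ form a basic sequence in a reflexive space, so they tend weakly to zero.

Relabel the indices $j\ge1$ by pairs $(k,i)$, $k,i\ge1$, through a bijection fixed in advance. Prescribe the numbers $V(E_n)$ so large that, by Lemmas 4.3 and 4.4, each $Q_{k,i}$ carries a norm $N_{k,i}$ between $|\cdot|$ and $7|\cdot|$ which satisfies (4.4) with

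$$K'=K_{k,i}:=k\,2^k\,7^i\,16^r.$$

The seminorms $n_{k,i}(p)=N_{k,i}(T_{k,i}p)$ are at most $7|p|$, and they tend to $0$ as $i\to\infty$.

*The norm.* Let $D_k$ be the set of all $b\in P$ with

$$|b|\le16,\qquad\ell(b)=0,\qquad n_{k,i}(b)\le1\ \ \forall i,\qquad n_{k',i}(b)=0\ \ \forall i,\ \forall k'\ne k.$$

With $B_0=\{|\cdot|\le1\}$ and $\varepsilon_k=\varepsilon2^{-k}/16$, put

$$\mathcal B=B_0+\sum_{k\ge1}\varepsilon_kD_k .$$

This set is convex and symmetric, and $B_0\subset\mathcal B\subset(1+\varepsilon)B_0$. It is weakly compact, being the image of a product of weakly compact sets under a uniformly convergent sum. Let $\|\cdot\|$ be the norm with closed unit ball $\mathcal B$.

*Moves inside $D_k$.* We claim the following.

(c) If $b\in\Lambda D_k$, $\Lambda>0$, and $h\in Q_{k,i}$ satisfies $N_{k,i}(T_{k,i}b+h)\le\Lambda$, then some $v\in P$ fulfills

$$b+v\in\Lambda D_k,\qquad|v|\le16|h|,\qquad T_{k,i}v=h,\qquad T_{k,i-1}v=0\ \text{ (if }i>1).$$

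By scaling, let $\Lambda=1$, so that $|h|\le2$. Let $v_0$ be a lift of $h$. Let $b_*$ be the sum of lifts of $T_{k,i}b+h$ and, if $i>1$, of $T_{k,i-1}b$. Then $b_*\in D_k$ and $|b_*|\le8$. The point $b+v_0$ satisfies all conditions defining $D_k$, except possibly the first. Put $t=|h|/2$ and define $v$ by

$$b+v=(1-t)(b+v_0)+tb_*.$$

Then $|b+v|\le16(1-t)+4|h|+8t=16$ and $|v|\le4|h|+24t=16|h|$. The remaining requirements hold by construction.

*The set.* Put $\rho_k=4^{-k}$ and

$$\psi_{k,i}(p)=\big(\rho_k-n_{k,i-1}(p)\big)_++7^{-i}\max\{6\rho_k-n_{k,i}(p),\ \rho_k\},$$

where the first term is omitted for $i=1$. Define

$$\theta_k=\inf_i\psi_{k,i},\qquad H=\ell+\sum_k2^{-k}\theta_k,\qquad A=\{p\mid H(p)\le0\}.$$

Each $\theta_k$ has Lipschitz constant 8 for $|\cdot|$, and $0\le\theta_k\le\psi_{k,1}\le\frac67\rho_k$. So $H-\ell$ is bounded, and $H$ has Lipschitz constant 9 for $|\cdot|$ and 18 for $\|\cdot\|$. In particular, $A$ is closed and $\emptyset\ne A\ne P$.

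By (b), $\psi_{k,i}(p)\to\rho_k$ as $i\to\infty$. Hence the infimum $\theta_k(p)$ is attained. Every minimizing index $i$ satisfies

$$n_{k,i}(p)<\rho_k,\tag{4.7}$$

since otherwise $\psi_{k,i+1}(p)\le6\cdot7^{-i-1}\rho_k<7^{-i}\rho_k\le\psi_{k,i}(p)$.

*Descent.* Let $p\in A$, $\pi\ne p$ and $R=\|p-\pi\|$. Write

$$p-\pi=b_0+\sum_kb_k,\qquad b_0\in RB_0,\quad b_k\in\Lambda_kD_k,\quad\Lambda_k=R\varepsilon_k.$$

For all large $k$ we have $\Lambda_k\ge2\rho_k$. Fix such a $k$ and a minimizing index $i$ for $\theta_k(p)$. By (4.7), we may apply (4.4) with $y=T_{k,i}p$, $b=T_{k,i}b_k$, $\rho=\rho_k$ and $\Lambda=\Lambda_k$. Apply (c) to $b_k$ and the resulting $h$. We obtain $v$ with

$$\|p+v-\pi\|\le R,\qquad0<|v|\le16|h|\le64\rho_k.$$

Passing from $p$ to $p+v$ leaves $\ell$, $n_{k,i-1}$ and all $\theta_{k'}$ with $k'\ne k$ unchanged. It increases $n_{k,i}$ by more than $K_{k,i}|h|^r$, to a value of at most $5\rho_k$. So the maximum in $\psi_{k,i}$ equals its first entry at both points. Since $\theta_k(p+v)\le\psi_{k,i}(p+v)$, this gives

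$$H(p+v)\le H(p)-2^{-k}7^{-i}K_{k,i}|h|^r\le H(p)-k|v|^r.$$

Put $\gamma=k|v|^r/18$. The Lipschitz bounds for $H$ show that $\gamma\le|v|/2$ and that $A$ contains the $\|\cdot\|$-ball of radius $\gamma$ around $p+v$. For large $k$ we have $\gamma<R$, and this ball contains

$$p'=\pi+(1-\gamma/R)(p+v-\pi).$$

Now $\|p'-\pi\|\le R-\gamma$ and $\|p'-p\|\le2|v|\le128\rho_k$. The quotient in (4.1) is therefore at least $k/(18\cdot2^r)$. Letting $k\to\infty$ completes the proof. □

## 5 Consequences and interpretations

### 5.1 Particular spaces

Call $r>1$ *admissible* for $P$ if statement (ii) of Theorem 2.2 holds. By that theorem, this does not depend on $q$.

**Corollary 5.1.** *Let $P$ be an infinite-dimensional Banach space.*

*(i) No $r>2$ is admissible.*

*(ii) Some $r>1$ is admissible if and only if $P$ is superreflexive.*

*(iii) If $P$ is an $L^s$-space, $1<s<\infty$, then $r>1$ is admissible if and only if $r\le\min\{s,2\}$.* ◇

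*Proof.* Apply Theorem 2.2. For (i), see Sect. 2.2. For (ii), superreflexivity is equivalent to the existence of an equivalent $r$-smooth norm for some $r>1$ [18]. For (iii), the usual norm is $\min\{s,2\}$-smooth. No equivalent norm does better, because $r$-smoothness implies type $r$ and $P$ contains $\ell^s$ [16, II, Sect. 1.e]. □

Thus the quadratic rule is valid for every equivalent norm on a Hilbert space, with the exact modulus if $q=1$. On $\ell^s$ with $1<s<2$, it fails after an arbitrarily small change of the norm.

In a non-reflexive space, every $r>1$ fails for every equivalent norm, by the first part of the proof of Theorem 4.1. In a reflexive space without an $r$-smooth renorming, we have shown failure for a dense set of norms. We do not classify the individual norms there.

### 5.2 Nearest points

By (4.1), no point outside $A$ has a nearest point in $A$; compare [2] and [3, Question 1]. That property alone does not defeat a rule (1.3). On $\ell^2$, the set constructed for $r=3$ has no nearest points, yet by Theorem 3.2 it violates $(A_2)$ at every boundary point. It is the rate in (4.1) that detects the smoothness of the space.

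### 5.3 Calmness

In [13], the same descent condition characterizes calmness once the target is fixed at $\bar p$. For $r>1$ this parallel breaks down, so the auxiliary target in Lemma 3.1 is essential. The example uses a bounded path without accumulation points, a standard device in infinite dimension (cf. [1]).

**Proposition 5.2.** *For every infinite-dimensional Banach space $(P,\|\cdot\|)$ there is a closed $S:P\rightrightarrows\mathbb R$ with $S(0)=\{0\}$ such that, for all $r>1$ and $q,\lambda,c>0$, steps of order $r$ towards $\pi=0$ exist from every $(p,x)\in\operatorname{gph}S$ with $p\ne0$, but $S$ is not calm $[q]$ at $(0,0)$.* ◇

*Proof.* Choose unit vectors $e_n$ at distance 1 from $Y_{n-1}=\operatorname{span}\{e_1,\dots,e_{n-1}\}$. For $n\ge1$ and $0\le s\le1$, put $w(n+s)=(1-s)e_n+se_{n+1}$. Then $\|w\|\le1$ and

$$\operatorname{dist}(w(n+s),Y_{n-1})\ge\max\{s,1-2s\}\ge\tfrac13.$$

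Hence $a(t)=(1+1/t)\,w(t)/\|w(t)\|$, $t\ge1$, is locally Lipschitz and has no accumulation point as $t\to\infty$. Its range $\Gamma$ is closed and bounded. Define the closed set

$$\operatorname{gph}S=\{(0,0)\}\cup\bigcup_{n\ge1}\big(2^{-n}\Gamma\times\{1/n\}\big).$$

From $p=2^{-n}a(t)$ move to $p'=2^{-n}a(t+s)$, keeping $x'=x$. As $s\downarrow0$, the norm decreases at a linear rate in $s$, while $\|p'-p\|=O(s)$. So (1.3) holds for small $s$.

On the other hand, $1/n\in S(p)$ for some $p$ with $\|p\|\le2^{1-n}$, and $\operatorname{dist}(1/n,S(0))=1/n$. This excludes calmness $[q]$. □
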